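\documentclass[review]{elsarticle}
\biboptions{authoryear}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sw}{\mathcal{S}}

\begin{document}

\begin{frontmatter}

\title{On counting switching generators by adding an empty column}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A maximal switching generator of a formal context is a non-empty
intersection of two distinct concepts. Ignatov introduced these patterns as
the obstacle to a closure operator for triconcepts, and stated that counting
them in a dyadic context is $\#P$-complete. We give a short proof of this
theorem, completeness being meant under polynomial-time Turing reductions.
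It rests on one observation: if a cross table has a full row, then appending
an empty column creates exactly one new generator for each non-empty intent.
The same two tables give $\#P$-hardness in every fixed dimension $n\ge3$,
where we do not claim membership in $\#P$. We also derive Ignatov's existence
and non-existence theorems for closure operators from a single criterion. For
existence, the trisets below the maximal switching generators have to be
removed as well.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Formal Concept Analysis (FCA) studies the maximal rectangles of a binary
relation \citep{Ganter:1999}, and its triadic extension studies the maximal
cuboids of a ternary one \citep{Lehmann:1995}. Since closure operators are a
standard tool for listing patterns \citep{Boley:2010}, one would like to
obtain these cuboids, the triconcepts, as the fixpoints of such an operator.

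\citet{Ignatov:2016} identified the obstacle: a pattern shared by two
concepts, which he called a switching generator. Three theorems of his paper
concern us here. Removing the switching generators turns the operator of
\citet{Trabelsi:2012} into a closure operator (his Theorem~3). In their
presence no suitable closure operator exists (his Theorem~4). Counting the
maximal ones is $\#P$-complete, already for dyadic contexts (his Theorem~7).

The first two theorems have short arguments. The third is the substantial one,
and a simple proof of it is our main purpose. The original reduction attaches
auxiliary objects and attributes to every clause of a monotone 2-CNF, aiming at
a bijection between generators and falsifying assignments. We start from the
same problem, but compare two contexts that differ by one empty column. Their
common generators cancel and never have to be described; the remaining ones
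can be read off the table. The only complexity result used in this proof is
Valiant's theorem on monotone 2-CNF. In particular, we do not assume that
counting concepts is hard. We also prove membership in $\#P$, which the
original proof leaves out.

Section~\ref{sec:def} fixes the terminology. Section~\ref{sec:pit} points out
two places where the earlier arguments need repair. The theorems are proved in
Section~\ref{sec:main}; the main one is Theorem~\ref{thm:count}, and its proof
needs only Section~\ref{sec:def}. Sections~\ref{sec:rel} and~\ref{sec:concl}
cover related work and what remains to be done.

\section{Concepts, switching generators and counting problems}\label{sec:def}

\subsection{Dyadic and polyadic contexts}

All sets are finite, and contexts are given by their cross tables. An
\emph{$n$-context} is a tuple $\K=(K_1,\dots,K_n,Y)$ with
$Y\subseteq K_1\times\dots\times K_n$. An \emph{$n$-set} of $\K$ (a
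\emph{triset} if $n=3$) is a tuple $(A_1,\dots,A_n)$ of possibly empty sets
$A_i\subseteq K_i$ with $A_1\times\dots\times A_n\subseteq Y$. Inclusion $\le$
and intersection $\cap$ of $n$-sets are taken componentwise. The
\emph{concepts} of $\K$ are its maximal $n$-sets \citep{Voutsadakis:2002}.

Let $(G,M,I)$ be a dyadic context, with objects $G$ and attributes $M$. For
$A\subseteq G$ and $B\subseteq M$ put
\[
A'=\{m\in M\mid A\times\{m\}\subseteq I\},\qquad
B'=\{g\in G\mid \{g\}\times B\subseteq I\}.
\]
The concepts are the pairs $(A,B)$ with $A'=B$ and $B'=A$; here $A$ is the
\emph{extent} and $B$ the \emph{intent}. We call $\{g\}'$ the \emph{row} of $g$.
We use the following elementary facts \citep{Ganter:1999}. The extents are the
sets with $A''=A$, the intents are the sets with $B''=B$, and both families are
closed under intersection. The intents are exactly the intersections of rows,
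the empty intersection being $M$.

\begin{definition}[\citealp{Ignatov:2016}]\label{def:sw}
A \emph{maximal switching generator} of $\K$ is an $n$-set $c\cap d$ with at
least one non-empty component, where $c$ and $d$ are distinct concepts of $\K$.
The set of these generators is denoted by $\Sw(\K)$.
\end{definition}

\subsection{Concept forming and closure operators}

Let $\pi$ be an ordering of $\{1,\dots,n\}$. The operator $\sigma_\pi$ visits
the components of an $n$-set $x$ in the order $\pi$, and enlarges each as far
as possible while keeping the product inside $Y$. An element rejected at some
step cannot be added later, since the other components only grow. Hence
$\sigma_\pi(x)$ is a concept and $x\le\sigma_\pi(x)$. The operator $h$ of
\citet{Trabelsi:2012} is $\sigma_{123}$.

\begin{definition}
Let $\F$ be a family of $n$-sets of $\K$ that contains all concepts. An
\emph{associated closure operator} on $\F$ is a map $\F\to\F$ that is
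extensive, monotone and idempotent with respect to $\le$, and whose fixpoints
are exactly the concepts.
\end{definition}

\subsection{Counting complexity}

A function is in $\#P$ if it counts the polynomial-length witnesses accepted by
a polynomial-time test. It is \emph{$\#P$-hard} if, with it as an oracle, every
$\#P$ function can be computed in polynomial time. It is \emph{$\#P$-complete}
if it has both properties. \citet{Valiant:1979} proved that the following
problem is $\#P$-complete: given a monotone 2-CNF $C$, that is, a conjunction
of clauses $x\vee y$ without negations, find the number $\#C$ of its satisfying
assignments.

\section{Two pitfalls in the earlier arguments}\label{sec:pit}

The first example explains the form in which we state the existence theorem:
deleting only the \emph{maximal} switching generators does not make $h$
monotone.

\begin{example}\label{ex:weed}
Let $U=\{u_1,u_2\}$, $T=\{t_1,t_2\}$ and $R=\{r_1,r_2\}$, and let $Y$ consist of
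all triples except $(u_1,t_2,r_2)$ and $(u_2,t_2,r_2)$. The concepts are
$c=(U,T,\{r_1\})$, $d=(U,\{t_1\},R)$ and $(\emptyset,T,R)$. The triset
$x=(\{u_1\},\{t_1\},\{r_1\})$ is not an intersection of concepts, so it is not
deleted. Yet $x\le d$ and $h(x)=c\not\le d=h(d)$.
\end{example}

The second example explains why we do not follow the bijective approach.

\begin{example}
Take a formula with five variables and one clause. It has eight falsifying
assignments. In the proof of Theorem~7 of \citet{Ignatov:2016}, every non-empty
set of the three variables outside the clause is an intent. There are twelve
pairs $B_1\subsetneq B_2$ of such sets, and they give twelve different
generators $(B_1',B_1)\cap(B_2',B_2)=(B_2',B_1)$. So the one-to-one
correspondence asserted in that proof does not hold.
\end{example}

\section{Closure operators and the number of switching generators}
\label{sec:main}

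We begin with the closure operators. The next criterion merges the arguments
for Theorems~3 and~4 of \citet{Ignatov:2016}.

\begin{theorem}\label{thm:clos}
Let $\F$ be a family of $n$-sets of $\K$ that contains all concepts. Then $\F$
has an associated closure operator iff no member of $\F$ lies below two
distinct concepts. In that case every $\sigma_\pi$ restricts to such an
operator.
\end{theorem}

\begin{proof}
Let $\sigma$ be an associated closure operator and let $x\in\F$. Then
$\sigma(x)$ is a concept. For any concept $c\ge x$ we have
$\sigma(x)\le\sigma(c)=c$, so $c=\sigma(x)$ by maximality.

Conversely, suppose that each member of $\F$ lies below only one concept. The
map $\sigma_\pi$ is extensive and its values are concepts, so only monotonicity
needs checking. If $x\le y$ in $\F$, then $\sigma_\pi(x)$ and $\sigma_\pi(y)$
are both concepts above $x$, and hence are equal.
\end{proof}

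\begin{corollary}\label{cor:clos}
Let $\K$ be a tricontext.
\begin{enumerate}
\item After deletion of all trisets lying below two distinct concepts, every
triconcept remains and $h$ is an associated closure operator.
\item If $\Sw(\K)\ne\emptyset$, then the system of all trisets has no
associated closure operator.
\end{enumerate}
\end{corollary}

\begin{remark}
Ignatov also compares trisets by inclusion of their products, written
$\sqsubseteq$. If $x$ has a non-empty product, then $x\sqsubseteq y$ iff
$x\le y$. So the proof of part~2 applies to $\sqsubseteq$ whenever some
generator has a non-empty product. Part~1 holds for $\sqsubseteq$ once the
non-concepts with empty product are deleted too: a remaining $x$ with empty
product satisfies $h(x)=x\sqsubseteq h(y)$ for all $y$.
\end{remark}

We now come to the main theorem.

\begin{theorem}\label{thm:count}
Counting maximal switching generators is $\#P$-complete:

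\emph{Input:} a dyadic context $\K=(G,M,I)$.

\emph{Output:} $|\Sw(\K)|$.
\end{theorem}

\begin{proof}
\emph{Hardness.} Let $C$ be a monotone 2-CNF with $s\ge1$ clauses on a set $X$
of $k$ variables. Identify a clause with its set of variables, and an
assignment with its set of true variables. The falsifying assignments form the
family
\[
\D=\{B\subseteq X\mid B\cap e=\emptyset\text{ for some clause }e\}.
\]
Let $\K_C$ have attribute set $X$, one full row $X$, and the row
$X\setminus(e\cup\{x\})$ for each clause $e$ and each $x\in X$. Its intents are
$X$ and the members of $\D$. Indeed, any subset of a row other than $X$ is in
$\D$, and a set $B$ that misses a clause $e$ is the intersection of the rows
$X\setminus(e\cup\{x\})$ with $x\notin B$. Since $\emptyset\in\D$ and
$X\notin\D$, there are exactly $|\D|$ non-empty intents.

Obtain $\K_C^+$ by adding an attribute $m$ that no object has. Thanks to the
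full row, every concept of $\K_C$ has a non-empty extent, so it cannot absorb
$m$ and stays maximal. The only further concept is $z=(\emptyset,X\cup\{m\})$,
and it meets an old concept $(A,B)$ in $(\emptyset,B)$. This pair is not an
intersection of old concepts, because all of them contain the object with the
full row. Thus we gain exactly one generator for each non-empty intent of
$\K_C$:
\begin{equation}\label{eq:diff}
|\Sw(\K_C^+)|-|\Sw(\K_C)|=|\D|=2^k-\#C .
\end{equation}
Both tables have $sk+1$ rows and at most $k+1$ columns, so \eqref{eq:diff} is a
polynomial-time reduction.

\emph{Membership.} In any dyadic context, $(A,B)$ is an intersection of two
distinct concepts iff
\begin{equation}\label{eq:test}
A''=A,\qquad B''=B,\qquad B\subsetneq A'.
\end{equation}
If \eqref{eq:test} holds, then $A\subseteq B'$, and the distinct concepts
$(A,A')$ and $(B',B)$ meet in $(A,B)$. Conversely, if two distinct concepts
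meet in $(A,B)$, then $A$ is an extent, $B$ is an intent and $B\subseteq A'$.
Equality would make $(A,B)$ a concept below two distinct concepts, contrary to
maximality. So $|\Sw(\K)|$ counts the pairs $(A,B)\ne(\emptyset,\emptyset)$ that
pass the polynomial-time test \eqref{eq:test}.
\end{proof}

The next two remarks are not needed for the theorem. They show that it depends
neither on making two oracle calls nor on the treatment of empty components.

\begin{remark}[One oracle call suffices]\label{rem:one}
By \eqref{eq:test}, the generators of $\K_C$ correspond to the pairs
$B_1\subsetneq B_2$ of intents. Separating the case $B_2=X$ gives
\[
|\Sw(\K_C)|=|\D|+\sum_{B\in\D}\bigl(2^{|B|}-1\bigr)=\sum_{B\in\D}2^{|B|}.
\]
Call $2^{|B|}$ the weight of the assignment $B$. Let $C^*$ have two copies
$x_1,x_2$ of each variable $x$, the clauses $x_1\vee x_2$, and the four clauses
$x_i\vee y_j$ for each clause $x\vee y$ of $C$. An assignment satisfies $C^*$
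iff every variable has a true copy and the set of variables with two true
copies satisfies $C$. Two true copies contribute a factor $4$ to the weight,
and the two ways of having one true copy contribute $2+2$. So each satisfying
assignment of $C$ accounts for weight $4^k$, out of a total of $3^{2k}$.
Therefore $|\Sw(\K_{C^*})|=9^k-4^k\cdot\#C$.
\end{remark}

\begin{remark}[Empty components]
Theorem~\ref{thm:count} remains true if Definition~\ref{def:sw} is changed to
require both components to be non-empty, or to admit $(\emptyset,\emptyset)$.
Border both $\K_C$ and $\K_C^+$ with a new full row and a new full column. This
just adds the new object and the new attribute to every concept. All
intersections now count under either convention, so the difference in
\eqref{eq:diff} becomes $|\D|+1$. Membership follows from \eqref{eq:test} as
before.
\end{remark}

The same two tables serve in higher dimensions.

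\begin{corollary}\label{cor:n}
For every fixed $n\ge3$, computing $|\Sw(\K)|$ for an $n$-context $\K$ is
$\#P$-hard, and can be done in polynomial time with a $\#P$ oracle.
\end{corollary}

\begin{proof}
Let $(G,M,I)$ be $\K_C$ or $\K_C^+$. Suppose that it has $q$ concepts and $p$
intersections of two distinct concepts, counting $(\emptyset,\emptyset)$ if it
occurs. Append $n-2$ one-element dimensions, with the relation
$I\times\{*\}^{n-2}$. As $I\ne G\times M$, the concepts of this $n$-context are
of two kinds: the dyadic concepts followed by $n-2$ copies of $\{*\}$, and the
$n-2$ tuples in which one appended component is empty and all other components
are full. Sorting the intersections by whether they have zero, one or two empty
appended components, we find
\[
p+(n-2)q+\binom{n-2}{2}
\]
generators. Passing from $\K_C$ to $\K_C^+$ increases $p$ by $|\D|+1$ and $q$ by
$1$. The two counts thus differ by $|\D|+n-1$, which determines $\#C$.

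For the upper bound, being a maximal switching generator is an $NP$ property:
guess the two concepts, and check maximality by trying to add single elements.
By \citet{Toda:1992}, the number of polynomial-length strings satisfying a
predicate from the polynomial hierarchy can be computed in polynomial time with
a $\#P$ oracle.
\end{proof}

\section{Related work}\label{sec:rel}

Switching generators, the operators $\sigma_\pi$ and the statement of
Theorem~\ref{thm:count} are due to \citet{Ignatov:2016}. So are the ideas behind
both directions of Theorem~\ref{thm:clos}; we have only combined them and made
precise which trisets must be deleted.

The encoding of falsifying assignments by intents comes from the proof by
\citet{Kuznetsov:2001,Kuznetsov:2004} that counting concepts is
$\#P$-complete, on which Ignatov's reduction is also modelled. Our $\K_C$ is
essentially that encoding with a full row added, and we have reproved the one
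property of it that we need. What we contribute is the identity
\eqref{eq:diff}, which replaces the auxiliary objects and attributes of each
clause and the analysis of their intersections.

The effect of a new attribute on the set of concepts is well understood; see
\citet{Kwuida:2017} for a review. Condition \eqref{eq:test} amounts to the
familiar description of an interval of a concept lattice by the extent of its
bottom and the intent of its top. Copying variables to adjust weights, as in
Remark~\ref{rem:one}, is a standard device in reductions for weighted
independent sets.

\section{Conclusion}\label{sec:concl}

One empty column and one subtraction show that counting maximal switching
generators is $\#P$-hard, and in the dyadic case the test \eqref{eq:test} places
the problem in $\#P$. For $n=3$, \citet{Ignatov:2016} states
$\#P$-completeness as a corollary and sketches only the hardness.
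Corollary~\ref{cor:n} proves that hardness, as well as Turing equivalence with
the $\#P$-complete problems. It does not show that the triadic count itself
belongs to $\#P$, and we leave that question open.

\begin{thebibliography}{99}

\bibitem[Boley et~al.(2010)]{Boley:2010}
Boley, M., Horv\'ath, T., Poign\'e, A., Wrobel, S. (2010).
Listing closed sets of strongly accessible set systems with applications to
data mining. \emph{Theoretical Computer Science} 411, 691--700.

\bibitem[Ganter and Wille(1999)]{Ganter:1999}
Ganter, B., Wille, R. (1999).
\emph{Formal Concept Analysis: Mathematical Foundations}. Springer.

\bibitem[Ignatov(2016)]{Ignatov:2016}
Ignatov, D.I. (2016).
On closure operators related to maximal tricliques in tripartite hypergraphs.
arXiv:1602.07267. Theorem numbers refer to the arXiv text.

\bibitem[Kuznetsov(2001)]{Kuznetsov:2001}
Kuznetsov, S.O. (2001).
On computing the size of a lattice and related decision problems.
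\emph{Order} 18, 313--321.

\bibitem[Kuznetsov(2004)]{Kuznetsov:2004}
Kuznetsov, S.O. (2004).
Complexity of learning in concept lattices from positive and negative examples.
\emph{Discrete Applied Mathematics} 142, 111--125.

\bibitem[Kwuida et~al.(2017)]{Kwuida:2017}
Kwuida, L., Kuitch\'e, R., Temgoua, R. (2017).
On the size of $\exists$-generalized concepts. arXiv:1709.08060.

\bibitem[Lehmann and Wille(1995)]{Lehmann:1995}
Lehmann, F., Wille, R. (1995).
A triadic approach to formal concept analysis.
In \emph{Proc.\ ICCS 1995}, LNCS 954, 32--43. Springer.

\bibitem[Toda and Watanabe(1992)]{Toda:1992}
Toda, S., Watanabe, O. (1992).
Polynomial-time 1-Turing reductions from \#PH to \#P.
\emph{Theoretical Computer Science} 100, 205--221.

\bibitem[Trabelsi et~al.(2012)]{Trabelsi:2012}
Trabelsi, C., Jelassi, N., Ben Yahia, S. (2012).
Scalable mining of frequent tri-concepts from folksonomies.
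In \emph{Proc.\ PAKDD 2012}, Part II, 231--242. Springer.

\bibitem[Valiant(1979)]{Valiant:1979}
Valiant, L.G. (1979).
The complexity of enumeration and reliability problems.
\emph{SIAM Journal on Computing} 8, 410--421.

\bibitem[Voutsadakis(2002)]{Voutsadakis:2002}
Voutsadakis, G. (2002).
Polyadic concept analysis. \emph{Order} 19, 295--304.

\end{thebibliography}

\end{document}
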